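\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ef}{\epsilon_f}
\newcommand{\eg}{\epsilon_g}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Sharp Convergence Rates for Derivative-Free Optimization\\ Using Replicated Stochastic Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a suitable constant step size and $S$ noisy function evaluations, batch-based finite-difference descent attains a mean squared error of order $S^{-2/3}$. In practice the step size is found by backtracking with replicated function values. We ask whether the rate survives this change. Existing analyses bound the limiting error by $O(\ef+\eg^2)$, where $\ef$ and $\eg$ are the noise levels of the function and gradient estimates. We show that, for accurate gradients, its true order is the weighted geometric mean $\eg^{s}\ef^{1-s/2}$, where the index $s\in[0,2]$ is an explicit function of the line search and the Hessian at the optimum. The bounds match up to constants when $0<s<2$, and in the exponent at the endpoints. Whenever $s>0$, a sufficiently tight norm condition gives linear convergence to the exact optimum with a fixed number of replications. Under a budget $S$, the worst-case rate is $S^{-1/2-s/12+o(1)}$. Finally, we optimize over the margins and the contraction factor of the search. The best exponent is $2/3$ while the initial step size times the smoothness constant is at most $4$. It then decreases, and reaches $1/2$ when this product equals $12.595\ldots$, the positive zero of the real part of the dilogarithm.
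\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) under noise concerns the problem
\begin{align}
\min_{x\in\R^d}F(x)=\E[f(x)],
\end{align}
in which only realizations of $f$ can be observed. An approach that goes back to \cite{KW} builds a finite-difference estimate $g_k$ of $\nabla F(x_k)$ and iterates
\begin{align}\label{eq:iter}
x_{k+1}=x_k-a_kg_k .
\end{align}
A central finite difference (CFD) with $n$ sample pairs has mean squared error (MSE) of order $n^{-2/3}$, which is minimax under a bound on the third derivative \citep{LLZ21}. For strongly convex $F$, growing batches and a small constant step size transfer this rate to the iterates.

A safe constant step size depends on the unknown curvature, so implementations backtrack from a trial value $\tilde a$. To allow for noise, the Armijo condition is usually relaxed by a positive margin \citep{BBN,Shi}. \cite{LLZ25} prove that this rule reaches a neighborhood of the optimum. To get closer, they add a second test, which has a negative margin and may be repeated with more replications. They present it as a heuristic, and their sample complexity result is for constant step sizes only.

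Their algorithm raises a question about two competing resolutions. With $S$ samples, finite differences locate the optimum to within $S^{-1/3}$. A comparison of two function values detects nothing within distance $S^{-1/4}$ of it. Between these two radii the gradient is still informative, but the line search responds only to noise. \emph{Which resolution determines the convergence rate?} We show that in general neither does, and we compute the rate.

Earlier analyses do not describe this region. For bounded noise, \cite{BBN} obtain a limiting error $O(\ef+\eg^2)$. Neighborhood results with random gradients are given by \cite{BCS21} for bounded function noise and by \cite{JSX} for subexponential noise; see also the review of \cite{BCS26}. In these line search results the term $\ef$ remains however accurate the gradient is. \cite{PS} obtain exact convergence by making the function estimates more accurate as the gradient shrinks. We note that \cite{BCS21}, \cite{JSX} and \cite{PS} carry the step size from one iteration to the next, whereas the search studied here restarts at $\tilde a$.

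Our analysis draws on work about random multipliers. Logarithmic stability criteria for gradient descent with prescribed random step sizes appear in \cite{Kal} and \cite{AP}. The moment equation that defines our index is that of \cite{Kesten} and \cite{Goldie}. It has been used to explain heavy tails in stochastic gradient descent \citep{HM,GHSZ}, and related exponents govern stochastic flows \citep{BS}. Fractional scaling of moments under weak additive noise is known in physics \citep{Nakao}. In our problem the multiplier is produced by the line search, so it depends on both the iterate and the gradient error. To our knowledge, its effect on the accuracy and sample complexity of DFO has not been studied.

We obtain three groups of results.
\begin{enumerate}
\item \emph{We determine the limiting error.} It has order $\eg^s\ef^{1-s/2}$ for an explicit index $s$. For $s>0$ and $\eg^2\ll\ef$, this improves on $\ef+\eg^2$ by a power of $\eg^2/\ef$. It also gives a condition under which the line search of \cite{LLZ25} converges to the exact optimum.
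\item \emph{We determine the worst-case rate under a sampling budget.} It is $S^{-1/2-s/12+o(1)}$. The lower bound holds at every iteration and allows adaptive batch sizes.
\item \emph{We find the limit of what tuning the search can achieve.} Let $M$ be the smoothness constant. The exponent $2/3$ is lost when $\tilde aM>4$. Exact convergence with fixed replication can be guaranteed if and only if $\tilde aM<12.595\ldots$.
\end{enumerate}

Section \ref{sec:pre} describes the gradient estimates and the line search, and Section \ref{sec:index} defines the index. Section \ref{sec:res} states the results, Section \ref{sec:ex} evaluates them in examples, and Section \ref{sec:con} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

Each evaluation returns $f(x)=F(x)+\sigma\xi$, where $\sigma>0$ and $\xi$ is an independent standard normal variable. The minimizer is $x^*$, and $\cF_k$ is the history before iteration $k$.

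\subsection{Gradient Estimation}

The CFD estimate with $n$ pairs per coordinate uses the perturbation $h=h_0n^{-1/6}$, for a fixed $h_0>0$. If the Hessian is $L$-Lipschitz, Taylor's theorem gives
\begin{align}\label{eq:cfd}
g_k=\nabla F(x_k)+b_k+\eg Z_k,\qquad \eg=\frac{\sigma n^{-1/3}}{\sqrt2\,h_0},\qquad \|b_k\|\le\frac{\sqrt d\,Lh^2}{6}=O(\eg).
\end{align}
Here $b_k$ is $\cF_k$-measurable and vanishes for quadratic $F$, and $Z_k\sim\mathcal N(0,I_d)$ is independent of $\cF_k$. Our first theorem needs only the weaker condition
\begin{align}\label{eq:norm}
\E\big[\|g_k-\nabla F(x_k)\|^2\mid\cF_k\big]\le\theta^2\|\nabla F(x_k)\|^2+\beta\eg^2 ,
\end{align}
where $\beta>0$ is a constant. The estimate \eqref{eq:cfd} satisfies it with $\theta=0$. The case $\eg=0$ is the \emph{norm condition} of adaptive sampling. Up to a factor $\sqrt2$ in $\theta$, it is what Theorem 4.1 of \cite{LLZ25} assumes of their correlation-induced estimate.

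\subsection{Stochastic Line Search}\label{sec:ls}

Fix $\tilde a>0$, $l_1\in(0,1/2]$ and $l_2\in(0,1)$. The trial step sizes are $\alpha_j=\tilde al_2^j$, $j\ge0$. A \emph{look} at trial $j$ averages $N$ fresh copies of $f(x_k-\alpha_jg_k)-f(x_k)+l_1\alpha_j\|g_k\|^2$ and divides by the standard error $\ef=\sigma\sqrt{2/N}$. Thus a look has law $\mathcal N(z_j,1)$, where
\begin{align}\label{eq:z}
z_j=\big(F(x_k-\alpha_jg_k)-F(x_k)+l_1\alpha_j\|g_k\|^2\big)/\ef .
\end{align}
A \emph{test} with margin $\tau\in\R$ and $\nu$ looks $Y_1,\ldots,Y_\nu$ is passed if $Y_1+\cdots+Y_i\le\tau\sqrt i$ for some $i\le\nu$. The search has two phases.
\begin{enumerate}
\item \emph{Screening (optional).} Starting from $j=0$, increase $j$ until a first test is passed.
\item \emph{Confirmation.} Starting from the current $j$, increase $j$ until a second test is passed. Call the final index $G$, and set $a_k=\alpha_G$.
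\end{enumerate}
Let $\pi_1(z)$ and $\pi_2(z)$ be the pass probabilities when the looks have mean $z$, with $\pi_1\equiv1$ if there is no screening. Put $p_i=\pi_i(0)$. We call the search a \emph{rule} if $p_1+p_2\ge1$.

The relaxed Armijo search is the rule with no screening, $\tau>0$ and $\nu=1$. The search in Algorithm 2 of \cite{LLZ25}, with $\sigma_f=\sigma$, has $N=1$, screening parameters $(\tau,\nu)=(\sqrt2,1)$ and confirmation parameters $(-\sqrt2,N_0)$.\footnote{We restart at $\tilde a$ in each iteration and use no lower cutoff on the step size, as in the description of their experiments. We take all evaluations to be fresh, including those at $x_k$.} It is a rule because $p_1=\Phi(\sqrt2)$ and $p_2\ge\Phi(-\sqrt2)$, where $\Phi$ is the normal distribution function.

\section{The Blind Step Size}\label{sec:index}

If $\|x_k-x^*\|^2$ and $\|g_k\|^2$ are much smaller than $\ef$, every $z_j$ is close to zero. We call the search \emph{blind} when all $z_j$ equal zero. Its index $G$ is then a sum of two independent geometric variables, and its step size $A$ has the law
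\begin{align}\label{eq:w}
w_j=\PP(A=\alpha_j)=p_1p_2\sum_{i=0}^j(1-p_1)^i(1-p_2)^{j-i}.
\end{align}
This law does not involve $F$, $\sigma$, $N$ or $l_1$. Moreover, $0<w_{j+1}\le(2-p_1-p_2)w_j\le w_j$. So the condition $p_1+p_2\ge1$ excludes searches that favor later trials without any evidence, which amounts to lowering $\tilde a$.

A blind step multiplies the error in a direction of curvature $\lambda$ by $1-A\lambda$. For a compact set $\Sigma\subset(0,\infty)$, define
\begin{align}\label{eq:s}
\Lambda_\lambda(t)=\E|1-A\lambda|^t,\qquad s(\Sigma)=\sup\Big\{t>0:\max_{\lambda\in\Sigma}\Lambda_\lambda(t)<1\Big\}\in[0,\infty],
\end{align}
with $\sup\emptyset=0$. Since $|1-A\lambda|$ is not constant, $\Lambda_\lambda(t)^{1/t}$ is strictly increasing in $t$. Hence the maximum in \eqref{eq:s} is less than $1$ for $0<t<s(\Sigma)$ and greater than $1$ for $t>s(\Sigma)$. Letting $t\downarrow0$ shows that, for finite $\Sigma$,
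\begin{align}\label{eq:lyap}
s(\Sigma)>0\quad\Longleftrightarrow\quad \E\log|1-A\lambda|<0\ \text{ for all }\lambda\in\Sigma .
\end{align}
Only $\min\{s,2\}$ affects the order of the MSE. This truncated value is the index quoted in the introduction.

\section{Theoretical Results}\label{sec:res}

The following assumption is in force throughout.

\begin{assumption}[Smoothness and strong convexity]\label{ass}
The Hessian of $F$ is $L$-Lipschitz, and $mI\preceq\nabla^2F(x)\preceq MI$ for all $x$, where $0<m<M$.
\end{assumption}

Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $H=\nabla^2F(x^*)$, and write $s=s(\{\lambda_1,\ldots,\lambda_d\})$. Positive constants $c,C$ may depend on the rule, on $d,m,M,L,\sigma,h_0,\beta$, on these eigenvalues and on the exponents in each statement. They never depend on $n$, $N$, $S$, $k$ or $x_0$. In the first two theorems $N$ and $\eg$ are the same in every iteration.

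We begin with an upper bound, which is proved in Appendix \ref{app:upper}.

\begin{theorem}[Linear convergence]\label{thm:upper}
Let $t=0$, or let $0<t\le2$ with $t<s$. There are $\theta_0>0$ and $\rho<1$ such that, if \eqref{eq:norm} holds with $\theta\le\theta_0$, then for all $k$,
\begin{align}\label{eq:upper}
\E\|x_k-x^*\|^2\le C\rho^k\big(\ef+\|x_0-x^*\|^2\big)+C\big(\eg^t\ef^{1-t/2}+\eg^2\big).
\end{align}
If $t>0$, then also $\limsup_k\E\|x_k-x^*\|^t\le C\eg^t$. If $t=0$ or $t<s([m,M])$, the constants can be chosen uniformly over all $F$ satisfying Assumption \ref{ass}.
\end{theorem}

For $t=0$, with $\eg^0=1$, this is the familiar bound $O(\ef+\eg^2)$. For $t>0$ the limiting error vanishes with $\eg$. Consequently, under \eqref{eq:lyap} and the norm condition with $\theta\le\theta_0$, the line search of \cite{LLZ25} converges linearly to $x^*$. By Lemma \ref{lem:rule}(e) its expected cost per iteration is bounded. An MSE of $\epsilon$ therefore takes $O(\log(1/\epsilon))$ line search evaluations in expectation, whereas making $\ef$ as small as $\epsilon$ would take order $\epsilon^{-2}$. The cases of interest have $\tilde a\max_i\lambda_i>2$, where the constant step size $\tilde a$ is unstable at $x^*$.

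The next theorem gives the exact order of the limiting error for each objective. Its proof is in Appendix \ref{app:floor}. Let $\underline{\mathcal E}$ and $\overline{\mathcal E}$ be the lower and upper limits of $K^{-1}\sum_{k<K}\E\|x_k-x^*\|^2$ as $K\to\infty$.

\begin{theorem}[Limiting error]\label{thm:floor}
Use the CFD estimate \eqref{eq:cfd}, and let $\eg^2/\ef$ be at most a sufficiently small constant. This holds, in particular, if $N\le n$ and $n$ is large.
\begin{enumerate}
\item[(i)] If $0<s<2$, then $c\,\eg^s\ef^{1-s/2}\le\underline{\mathcal E}\le\overline{\mathcal E}\le C\eg^s\ef^{1-s/2}$. Thus the limiting error has order $n^{-s/3}N^{-(2-s)/4}$.
\item[(ii)] If $s\ge2$, then $\underline{\mathcal E}\ge c\,\eg^2$. Moreover, $\overline{\mathcal E}\le C\eg^2$ if $s>2$, and $\overline{\mathcal E}\le C\eg^2(\ef/\eg^2)^\eta$ for any fixed $\eta>0$ if $s=2$.
\item[(iii)] If $s=0$, then $c\,\ef(\eg^2/\ef)^\eta\le\underline{\mathcal E}\le\overline{\mathcal E}\le C\ef$ for any fixed $\eta>0$.
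\end{enumerate}
\end{theorem}

In case (i), the moment bound in Theorem \ref{thm:upper} shows that the typical error is $O(\eg)$. The MSE is much larger than $\eg^2$ because occasional runs of long steps amplify the error until the tests can detect it.

Replication reduces the size of these excursions but uses part of the budget. Theorem \ref{thm:budget} gives the resulting rate, and is proved in Appendix \ref{app:budget}.

\begin{theorem}[Sample complexity]\label{thm:budget}
Let $d\ge2$, use the CFD estimate, fix $\eta>0$, and put
\[
\gamma=\frac12+\frac{\min\{s([m,M]),2\}}{12}.
\]
There are $\lambda\in[m,M]$ and $n_0$ such that the following statements hold for all large $S$.
\begin{enumerate}
\item[(i)] Take $n=N=\lfloor S/\log^3S\rfloor$ and $k=\lceil C\log S\rceil$. For every $F$ satisfying Assumption \ref{ass} and $\|x_0-x^*\|\le1$, the expected number of evaluations is at most $S$, and $\E\|x_k-x^*\|^2\le S^{-\gamma+\eta}$.
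\item[(ii)] Let $F(x)=\lambda\|x\|^2/2$ and $\|x_0\|=1$. For any $\cF_k$-measurable batch sizes with $n_0\le n_k\le S$ and $N_k\le n_k$, we have $\E\|x_k-x^*\|^2\ge S^{-\gamma-\eta}$ for every $k$.
\end{enumerate}
\end{theorem}

Part (ii) permits batches of size $S$ in every iteration. It also permits $n_k$ to depend on the true gradient at $x_k$, as in the ideal norm condition.

It remains to ask how much a better rule can help. For $u,t>0$, define
\begin{align}\label{eq:I}
I_t(u)=\int_0^u\frac{|1-v|^t-1}{t}\,\frac{dv}{v},\qquad I_0(u)=\int_0^u\log|1-v|\,\frac{dv}{v}=-\operatorname{Re}\mathrm{Li}_2(u).
\end{align}
Each of these functions starts at zero, decreases on $(0,2)$ and then increases to infinity. Let $u_*=12.595\ldots$ be the positive zero of $I_0$. The value $I_t(u)$ is continuous and strictly increasing in $t\ge0$, and $I_2(u)=u(u-4)/4$. We can therefore define
\[
s_*(u)=\begin{cases}2,&u\le4,\\ \text{the unique }t\in(0,2)\text{ with }I_t(u)=0,&4<u<u_*,\\ 0,&u\ge u_*.\end{cases}
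\]

\begin{theorem}[The best rule]\label{thm:best}
Fix $\tilde a$ and $M$, and let $u=\tilde aM$.
\begin{enumerate}
\item[(i)] Every rule has $\min\{s([m,M]),2\}\le s_*(u)$ whenever $m\le l_2M$.
\item[(ii)] For every $0<t<s_*(u)$, there is a rule with no screening and one look per trial such that $s([m,M])\ge t$ for all $m\in(0,M)$.
\item[(iii)] If $u\ge u_*$, then for every rule there is $\lambda\in[l_2M,M]$ with the following property. For $F(x)=\lambda\|x\|^2/2$, exact gradients, any fixed $N$ and any $x_0\ne0$, we have $\PP(x_k\to x^*)=0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:best}. Together with Theorem \ref{thm:budget}, it shows that the supremum of the exponents that one rule can guarantee for all condition numbers is
\[
\frac12+\frac{s_*(\tilde aM)}{12}.
\]
Together with Theorem \ref{thm:upper}, it shows that $u_*$ is the exact threshold for guaranteed convergence to $x^*$ with fixed replication. Without a line search the threshold is $2$. A rule with fixed replication can thus enlarge the safe range of $\tilde a$ by any factor below $u_*/2\approx6.3$, and by no more.

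\section{Examples}\label{sec:ex}

The numbers in this section come from closed-form expressions. Expanding $\Lambda_\lambda(2)$ and using $\E y^G=\prod_ip_i/(1-(1-p_i)y)$ for the blind search gives
\begin{align}\label{eq:u2}
s\ge2\quad\Longleftrightarrow\quad\tilde a\max_i\lambda_i\le2\prod_{i=1}^2\frac{1-(1-p_i)l_2^2}{1-(1-p_i)l_2}.
\end{align}
Consider the rule of \cite{LLZ25} with their value $l_2=1/2$. For $N_0=1$ the right side of \eqref{eq:u2} is about $2.91$. Each additional look is another chance to pass, so $p_2$ increases with $N_0$. By the law of the iterated logarithm it tends to $1$, and the bound falls to about $2.04$. Raising $N_0$ therefore narrows the range of curvatures with exponent $2/3$. In contrast, raising the number $N$ of replications within a look leaves the index unchanged and lowers $\ef$.

For $N_0=1$ we have $w_0=w_1$. If $v=\tilde a\lambda\in[2,4]$, then
\[
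\Lambda_\lambda(1)-1=w_0(3v-4)-v\,\E2^{-G},\qquad \E2^{-G}\approx1.930\,w_0 .
\]
Hence $s(\{\lambda\})=1$ at $v\approx3.74$. On a quadratic with this curvature, the limiting MSE with CFD gradients has order $n^{-1/3}$ when $N=1$, and order $n^{-7/12}$ when $N=n$.

Table \ref{tab} lists some values for the best rule. Its middle column solves $I_1(u)=u-2-2\log u=0$.

\begin{table}[h]
\centering
\caption{Supremum of the MSE exponent over all rules.}\label{tab}
\vspace{0.5em}
\begin{tabular}{lccc}
\toprule
$\tilde aM$ & $\le4$ & $\approx5.357$ & $\ge u_*\approx12.595$\\
\midrule
Index $s_*$ & $2$ & $1$ & $0$\\
Exponent & $2/3$ & $7/12$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

Near the optimum, a replicated backtracking search returns a random step size whose law is set by the pass probabilities of its tests under pure noise. One moment equation for this law determines the limiting error and the rate under a budget. The exponent of that rate ranges from $2/3$ down to $1/2$.

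The results have several limits. We assume Gaussian noise and fixed dimension, and the threshold $\theta_0$ is not explicit. The lower bounds on the MSE concern the plain CFD estimate with batch sizes fixed before each iteration. They do not cover averaged or selected iterates, or searches that retain the previous step size.

\begin{thebibliography}{99}
\bibitem[Altschuler and Parrilo(2024)]{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
\bibitem[Baxendale and Stroock(1988)]{BS} P.~H. Baxendale and D.~W. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probability Theory and Related Fields}, 80:169--215, 1988.
\bibitem[Berahas et~al.(2019)]{BBN} A.~S. Berahas, R.~H. Byrd, and J.~Nocedal. Derivative-free optimization of noisy functions via quasi-Newton methods. \emph{SIAM Journal on Optimization}, 29(2):965--993, 2019.
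\bibitem[Berahas et~al.(2021)]{BCS21} A.~S. Berahas, L.~Cao, and K.~Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. \emph{SIAM Journal on Optimization}, 31(2):1489--1518, 2021.
\bibitem[Berahas et~al.(2026)]{BCS26} A.~S. Berahas, L.~Cao, and K.~Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.
\bibitem[Goldie(1991)]{Goldie} C.~M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability}, 1(1):126--166, 1991.
\bibitem[G\"urb\"uzbalaban et~al.(2023)]{GHSZ} M.~G\"urb\"uzbalaban, Y.~Hu, U.~\c{S}im\c{s}ekli, and L.~Zhu. Cyclic and randomized stepsizes invoke heavier tails in SGD than constant stepsize. \emph{Transactions on Machine Learning Research}, 2023.
\bibitem[Hodgkinson and Mahoney(2021)]{HM} L.~Hodgkinson and M.~W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. In \emph{International Conference on Machine Learning}, 2021.
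\bibitem[Jin et~al.(2024)]{JSX} B.~Jin, K.~Scheinberg, and M.~Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. \emph{SIAM Journal on Optimization}, 34(3):2411--2439, 2024.
\bibitem[Kalousek(2017)]{Kal} Z.~Kalousek. Steepest descent method with random step lengths. \emph{Foundations of Computational Mathematics}, 17:359--422, 2017.
\bibitem[Kesten(1973)]{Kesten} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131:207--248, 1973.
\bibitem[Kiefer and Wolfowitz(1952)]{KW} J.~Kiefer and J.~Wolfowitz. Stochastic estimation of the maximum of a regression function. \emph{Annals of Mathematical Statistics}, 23(3):462--466, 1952.
\bibitem[Lam et~al.(2020)]{LLZ21} H.~Lam, H.~Li, and X.~Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443, 2020.
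\bibitem[Liang et~al.(2025)]{LLZ25} G.~Liang, G.~Liu, and K.~Zhang. Enhanced derivative-free optimization using adaptive correlation-induced finite difference estimators. arXiv:2502.20819, 2025.
\bibitem[Nakao(1998)]{Nakao} H.~Nakao. Asymptotic power law of moments in a random multiplicative process with weak additive noise. \emph{Physical Review E}, 58:1591--1600, 1998.
\bibitem[Paquette and Scheinberg(2020)]{PS} C.~Paquette and K.~Scheinberg. A stochastic line search method with expected complexity analysis. \emph{SIAM Journal on Optimization}, 30(1):349--376, 2020.
\bibitem[Shi et~al.(2023)]{Shi} H.-J.~M. Shi, M.~Q. Xuan, F.~Oztoprak, and J.~Nocedal. On the numerical performance of finite-difference-based methods for derivative-free optimization. \emph{Optimization Methods and Software}, 38(2):289--311, 2023.
\end{thebibliography}

\appendix

\section{Proofs for the Limiting Error}

Throughout the appendix we take $x^*=0$ and $F(0)=0$.

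\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:rule}
Condition on $\cF_k$, with $x_k=x$, and on $g_k=g$. Let $\zeta=\sup_j|z_j|$. Then $\zeta\le C(\|x\|^2+\|g\|^2)/\ef$, and:
\begin{enumerate}
\item[(a)] $\sum_j|\PP(G=j)-w_j|\le C\zeta$;
\item[(b)] if $\zeta\le B$, then $\PP(G=j)\ge\pi_1(B)(1-\pi_2(-B))^j\pi_2(B)>0$;
\item[(c)] $\E\max\{z_G,0\}\le C$;
\item[(d)] if $z_j\le0$, then $\PP(G\le j)\ge p_1p_2$;
\item[(e)] $\E G\le C+C\log(1+\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\zeta$ follows from \eqref{eq:z}, smoothness and $\alpha_j\le\tilde a$. A test is passed exactly when $z\le\max_{i\le\nu}(\tau\sqrt i-\xi_1-\cdots-\xi_i)/i$, where the $\xi_i$ are independent standard normal variables. This maximum has a bounded density, full support and Gaussian tails. So the pass probability of a test is nonincreasing, Lipschitz, strictly between $0$ and $1$, and at most $Ce^{-z}$.

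For (a), drive the actual and blind searches by the same uniform variables, one for each test. They agree until some test has different outcomes. This has probability at most $C\zeta$ at each test, and the blind search performs at most $1/p_1+1/p_2$ tests on average.

For (b), consider the event that screening is passed at trial $0$ and confirmation is first passed at trial $j$.

The numerator of \eqref{eq:z} is convex in the step size and vanishes at step size zero, so $z_{j+1}\le l_2z_j$. The positive $z_j$ are therefore geometrically separated, and $\E\max\{z_G,0\}\le C\sum_{z_j>0}z_je^{-z_j}\le C$. This is (c).

Finally, draw the outcomes of both tests at every trial in advance. If both are passed at trial $j$, then $G\le j$, which gives (d). For $j\ge\log(1+\zeta)/\log(1/l_2)$ we have $z_j\le1$. At each such trial both tests are passed, independently, with probability at least $\pi_1(1)\pi_2(1)$. This gives (e).
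\end{proof}

For the rest of Appendix A, replace $F(x)$ by $F(\sqrt{\ef}\,x)/\ef$, and divide the iterates and gradient estimates by $\sqrt{\ef}$. This preserves $m$, $M$, $H$, the step sizes and the $z_j$. The new Hessian is $L\sqrt{\ef}$-Lipschitz, and $\ef\le\sqrt2\sigma$. We may thus assume that
\[
\ef=1\quad\text{and}\quad\eg=r,
\]
where $r$ is the original ratio $\eg/\sqrt{\ef}$. We also assume \eqref{eq:norm} with $\theta\le1/4$.

Write $x=x_k$ and $x'=x_{k+1}$, and let $x^{(i)}$ be the coordinates of $x$ in an orthonormal eigenbasis of $H$. One-step probabilities and expectations are conditional on $\cF_k$. The drift of a function $U$ is $\cD U=\E[U(x')\mid\cF_k]-U(x)$. Since $a_k\le\tilde a$,
\begin{align}\label{eq:crude}
\E\|g_k\|^2+\E\|x'\|^2\le C(\|x\|^2+r^2).
\end{align}

Call $t\in(0,2]$ \emph{regular} if $\Lambda_{\lambda_i}(t)\ne1$ for all $i$. At most $d$ values are not regular. Define
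\[
V_t(x)=\sum_i|x^{(i)}|^t,\qquad Q_t(x)=\sum_i\operatorname{sign}\big(\Lambda_{\lambda_i}(t)-1\big)|x^{(i)}|^t .
\]
Then $\|x\|^t\le V_t(x)\le d\|x\|^t$, and $Q_t=-V_t$ when $t<s$.

\begin{lemma}[Drift near the optimum]\label{lem:local}
For $t\in(0,2]$, $\|x\|\le1$ and $r\le1$,
\begin{align}\label{eq:local}
\Big|\cD|x^{(i)}|^t-\big(\Lambda_{\lambda_i}(t)-1\big)|x^{(i)}|^t\Big|\le C\Big\{(\theta+\|x\|)^{t/2}\|x\|^t+(r\|x\|)^{t/2}+r^t\Big\}.
\end{align}
If $t$ is regular, there is $b>0$ such that, for $\|x\|\le b$, $\theta\le b$ and $r\le1$,
\begin{align}\label{eq:Q}
\cD Q_t\ge c\|x\|^t-Cr^t .
\end{align}
\end{lemma}

\begin{proof}
Let $e=g_k-Hx$, so that $x'^{(i)}=(1-a_k\lambda_i)x^{(i)}-a_ke^{(i)}$. By \eqref{eq:norm} and the Lipschitz Hessian, $\E\|e\|^2\le C\delta^2$ with $\delta=(\theta+\|x\|)\|x\|+r$. For real $y$ and $v$,
\[
\big||y+v|^t-|y|^t\big|\le4\big(|v|^t+|y|^{t/2}|v|^{t/2}\big).
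\]
Indeed, the left side is at most $4|v|^t$ if $t\le1$ or $|v|\ge|y|$. Otherwise it is at most $4|y|^{t-1}|v|\le4|y|^{t/2}|v|^{t/2}$. By Jensen's inequality, dropping the term $a_ke^{(i)}$ therefore changes $\E|x'^{(i)}|^t$ by at most $C(\delta^t+\|x\|^{t/2}\delta^{t/2})$. This step does not require $a_k$ and $e$ to be independent.

By Lemma \ref{lem:rule}(a) and \eqref{eq:crude}, $\E|1-a_k\lambda_i|^t$ differs from $\Lambda_{\lambda_i}(t)$ by at most $C(\|x\|^2+r^2)$. Both resulting errors are bounded by the right side of \eqref{eq:local}.

For \eqref{eq:Q}, sum over $i$ with the signs of $Q_t$. The main terms contribute at least $c\|x\|^t$. The first error term is absorbed by taking $b$ small, and the second by Young's inequality.
\end{proof}

\begin{lemma}[Drift away from the optimum]\label{lem:outer}
For all $x$ and $r$,
\begin{align}\label{eq:F}
\cD F\le-cF(x)+C(1+r^2).
\end{align}
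Moreover, for each $b'>0$ there are $r_0,c'>0$ and a function $\Xi$ with $1+c'\|x\|^2\le\Xi(x)\le2+F(x)$, such that $\cD\Xi\le-c'\Xi(x)$ whenever $\|x\|\ge b'$ and $r\le r_0$.
\end{lemma}

\begin{proof}
We have $F(x')=F(x)+z_G-l_1a_k\|g_k\|^2$. Suppose first that $\|\nabla F(x)\|>4\sqrt\beta\,r$. By Markov's inequality, the event $\|g_k-\nabla F(x)\|\le\|\nabla F(x)\|/2$ has probability at least $1/2$. On this event,
\[
\nabla F(x)^\top g_k\ge\tfrac23\|g_k\|^2,\qquad \tfrac m2F(x)\le\|g_k\|^2\le CF(x).
\]
Let $j_0$ be the first index with $\alpha_{j_0}\le1/(3M)$. On the same event, smoothness and $l_1\le1/2$ give $z_{j_0}\le0$. Parts (c) and (d) of Lemma \ref{lem:rule} now give \eqref{eq:F}. If instead $\|\nabla F(x)\|\le4\sqrt\beta\,r$, then $F(x)\le Cr^2$, and \eqref{eq:F} follows from part (c) alone.

For $r\le1$, write \eqref{eq:F} as $\cD F\le-c_1F+C_1$ with $C_1\ge1$, and put $B=5C_1/c_1$. Choose $r_0\le1$ with $4\sqrt\beta\,r_0<mb'$, and let $\|x\|\ge b'$. If $F(x)\le B$, then $\zeta$ is bounded on the event above. Lemma \ref{lem:rule}(b) with $j=j_0$ shows that $F(x')\le F(x)-c_2$ with probability at least $c_3$, where $c_2,c_3>0$ may depend on $b'$. Choose $P>0$ with $c_3e^{Pc_2}\ge2$, and define
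\[
\Xi=2-e^{-PF}+\omega F,\qquad\omega=e^{-PB}/(2C_1).
\]
If $F(x)\le B$, then $\E e^{-PF(x')}\ge2e^{-PF(x)}$, so $\cD\Xi\le-e^{-PB}+\omega C_1=-e^{-PB}/2$. If $F(x)>B$, then
\[
\cD\Xi\le e^{-PB}+\omega(C_1-c_1F(x))=\omega(3C_1-c_1F(x))\le-\tfrac25\omega c_1F(x).
\]
In both cases $\cD\Xi\le-c'\Xi(x)$. The two bounds on $\Xi$ follow from its definition.
\end{proof}

\begin{lemma}[Combining the two regions]\label{lem:glue}
Fix $b,\kappa>0$. Suppose that $U(x)\ge\|x\|^2$ for all $x$ and that $U(x)\le C\|x\|^\kappa$ on the unit ball. There are $K\ge1$, $r_0>0$ and a function $\Xi$ as in Lemma \ref{lem:outer} such that, for $r\le r_0$, the function $W=\min\{KU,\Xi\}$ satisfies $c\|x\|^2\le W(x)\le C(1+\|x\|^2)$. At each $x$, at least one of the following holds:
\begin{enumerate}
\item[(a)] $\|x\|\le b$, $W(x)=KU(x)$ and $\cD W\le K\cD U$;
\item[(b)] $\cD W\le-cW(x)$.
\end{enumerate}
\end{lemma}

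\begin{proof}
Take $K=1+2/b^2+M/2$, so that $KU>2+F$ when $\|x\|>b$. Next take $b'>0$ such that $KU<1$ when $\|x\|<b'$. Let $\Xi$ and $r_0$ be given by Lemma \ref{lem:outer} for this $b'$. The bounds on $W$ follow from those on $U$ and $\Xi$.

If $KU(x)\le\Xi(x)$, then $\|x\|\le b$, and (a) follows from $W(x')\le KU(x')$. Otherwise $\|x\|\ge b'$ and $W(x)=\Xi(x)$, and (b) follows from $W(x')\le\Xi(x')$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Iterating \eqref{eq:F} gives
\begin{align}\label{eq:classical}
\E\|x_k\|^2\le C\rho^k\|x_0\|^2+C(1+r^2).
\end{align}
After undoing the scaling, this proves the case $t=0$. With Jensen's inequality, it also proves both assertions when $r$ exceeds any fixed $r_0>0$.

Now let $0<t<s$ and $r\le r_0$. Take $U=V_t+\|x\|^2$ if $t<2$, and $U=V_2$ if $t=2$. Since $Q_t=-V_t$, inequalities \eqref{eq:Q} and \eqref{eq:crude} give $\cD U\le-cU+Cr^t$ for $\|x\|\le b$ and $\theta\le b$, once $b$ is small enough. The function $W$ of Lemma \ref{lem:glue} then satisfies $\cD W\le-cW+Cr^t$ everywhere. Hence
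\[
\E W(x_k)\le C\rho^k(1+\|x_0\|^2)+Cr^t .
\]
Both $KU$ and $\Xi$ are at least $c(\|x\|^t+\|x\|^2)$, and so is $W$. Undoing the scaling proves both assertions.

The eigenvalues enter the constants only through $1-\max_i\Lambda_{\lambda_i}(t)$. If $t<s([m,M])$, this quantity is bounded below over the whole class, which gives the uniformity. \qed

\subsection{Proof of Theorem \ref{thm:floor}}\label{app:floor}

Here $\theta=0$ and $r$ is small. The upper bounds in (ii) and (iii) follow from Theorem \ref{thm:upper}.

\emph{Step 1: a correction at the critical exponent.} Let $0<s<2$. By continuity $\max_i\Lambda_{\lambda_i}(s)=1$, and we label the eigenvalues so that $\Lambda_{\lambda_1}(s)=1$. At the exponent $s$, the sum over $i$ of the errors in \eqref{eq:local} is at most
\[
\mathcal R(x)=C\big\{\|x\|^{3s/2}+(r\|x\|)^{s/2}+r^s\big\}.
\]
Choose a regular $t_+\in(s,\min\{3s/2,2\})$, and put $\Gamma=Q_{t_+}-K_0r^{s/2}V_{s/2}$. Applying \eqref{eq:Q} at $t_+$ and at $s/2$ gives, for small $\|x\|$,
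\[
\cD\Gamma\ge c\|x\|^{t_+}+cK_0(r\|x\|)^{s/2}-C(1+K_0)r^s .
\]
Fix $K_0$ large and $b$ small. Since $t_+<3s/2$,
\begin{align}\label{eq:Gamma}
\cD\Gamma\ge\mathcal R(x)+c\|x\|^{t_+}+c(r\|x\|)^{s/2}-Cr^s\qquad\text{for }\|x\|\le b .
\end{align}

\emph{Step 2: the upper bound in (i).} Let $U=V_s-\Gamma+2\|x\|^2$. Because $V_{t_+}\le V_s+\|x\|^2$, we have $U\ge\|x\|^2$. On the unit ball, $U\le C\|x\|^{s/2}$ uniformly in $r\le1$. Since every $\Lambda_{\lambda_i}(s)\le1$, \eqref{eq:local} gives $\cD V_s\le\mathcal R(x)$. Combine this with \eqref{eq:Gamma} and \eqref{eq:crude}, and use $t_+<2$. After decreasing $b$, we get $\cD U\le-c\|x\|^2+Cr^s$ for $\|x\|\le b$.

Lemma \ref{lem:glue} gives a function $W\ge0$ with $\cD W\le-c\|x\|^2+Cr^s$ everywhere. Taking expectations and summing over $k$ yields $\overline{\mathcal E}\le Cr^s$.

\emph{Step 3: the effect of gradient noise.} For any fixed $B>0$ and $y\in\R^d$,
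\begin{align}\label{eq:kick}
\|x\|\le Br\quad\Longrightarrow\quad\PP(\|x'-ry\|\le r)\ge c(B,y)>0 .
\end{align}
Indeed, by \eqref{eq:cfd}, the event $\|x-\tilde ag_k-ry\|\le r$ says that $Z_k$ lies in a ball of radius $1/\tilde a$ with bounded center. Its probability is bounded below. On this event $\zeta$ is bounded, so Lemma \ref{lem:rule}(b) bounds the conditional probability of $G=0$ from below.

Taking $B=1$ and $\|y\|=2$ shows that $\E\|x_k\|^2+\E\|x_{k+1}\|^2\ge cr^2$ for all $k$. This is the lower bound in (ii).

\emph{Step 4: the lower bounds in (i) and (iii).} In case (i), set $t=s$ and $\Psi_0=|x^{(1)}|^s+\Gamma$. In case (iii), take a regular $t\le\min\{2\eta,1\}$, label the eigenvalues so that $\Lambda_{\lambda_1}(t)>1$, and set $\Psi_0=Q_t$. By \eqref{eq:local} and \eqref{eq:Gamma} in the first case, and by \eqref{eq:Q} in the second,
\[
\cD\Psi_0\ge c(r\|x\|)^{t/2}-Cr^t\qquad\text{for }\|x\|\le b .
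\]
Choose $B$ so that the right side is at least $r^t$ when $\|x\|>Br$, and let $r\le b/B$. Choose $B'>0$ so that $\Psi_0\le B'r^t$ when $\|x\|\le Br$.

Let $y$ be $\ell$ times the first eigenvector, with $\ell>1$. On the ball of radius $r$ around $ry$,
\[
\Psi_0\ge\big\{(\ell-1)^t-C(\ell+1)^{t/2}-d\big\}r^t .
\]
We fix $\ell$ so that this is at least $2B'r^t$. Now define $\Psi=\max\{\Psi_0,B'r^t\}+\varepsilon\Psi_0$ for a small constant $\varepsilon>0$. There are three regions.
\begin{itemize}
\item If $\|x\|\le Br$, the first term of $\Psi$ is at its minimum. By \eqref{eq:kick}, $\cD\Psi\ge(cB'-\varepsilon C)r^t\ge\varepsilon r^t$ for small $\varepsilon$.
\item If $Br<\|x\|\le b$, then $\cD\Psi_0\ge r^t$. The first term has nonnegative drift by Jensen's inequality, so $\cD\Psi\ge\varepsilon r^t$.
\item If $\|x\|>b$, then the global bound $|\Psi|\le C(1+\|\cdot\|^2)$ and \eqref{eq:crude} give $\cD\Psi\ge-C\|x\|^2$.
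\end{itemize}
Thus $\cD\Psi\ge\varepsilon r^t-C\|x\|^2$ everywhere. By \eqref{eq:classical}, $\E\Psi(x_k)$ is bounded in $k$. Taking expectations and summing gives $\underline{\mathcal E}\ge cr^t$.

Undoing the scaling multiplies all these bounds by $\ef$, and $\ef r^t=\eg^t\ef^{1-t/2}$. \qed

\section{Proofs for the Worst-Case Rate}

We now return to the original units.

\subsection{Proof of Theorem \ref{thm:budget}}\label{app:budget}

Write $\bar s=\min\{s([m,M]),2\}$.

\emph{Part (i).} Apply Theorem \ref{thm:upper} with $t$ slightly below $\bar s$, or with $t=0$ if $\bar s=0$. For $n=N$, the second term of \eqref{eq:upper} is $O(n^{-1/2-t/12})$. The first term is $O(1/S)$ if the constant in $k$ is large. By Lemma \ref{lem:rule}(e) and Jensen's inequality, an iteration makes $O(\log S)$ trials on average. The expected total cost is therefore $O(n\log^2S)$, which is at most $S$ for large $S$.

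\emph{Part (ii).} Suppose first that $\bar s<2$, and fix $t\in(\bar s,\bar s+\eta)$. The set of $\lambda\in[m,M]$ with $\Lambda_\lambda(t)>1$ is nonempty and relatively open. Choose $\lambda$ in it so that all the numbers $\beta_j=|1-\alpha_j\lambda|$ are nonzero. Then $\inf_j\beta_j>0$. The recursion is
\[
x_{i+1}=(1-a_i\lambda)x_i-a_i\epsilon_{g,i}Z_i,\qquad\epsilon_{g,i}\ge cS^{-1/3}.
\]
Projecting orthogonally to $Z_i$ shows that $\|x_{i+1}\|\ge c\|x_i\|\sin\angle(x_i,Z_i)$, whichever step size is chosen. Since $d\ge2$, the iterates are almost surely nonzero, and
\begin{align}\label{eq:angle}
\PP\big(\|x_{i+1}\|\le y\|x_i\|\mid\cF_i\big)\le Cy\qquad(y>0).
\end{align}

\emph{Step 1: a change of measure.} Choose $J$ with $\Lambda'=\sum_{j\le J}w_j\beta_j^t>1$. Put $v_j=w_j\beta_j^t/\Lambda'$ for $j\le J$, and $\mu=\sum_jv_j\log\beta_j$. Writing $\mathrm{KL}$ for relative entropy, we have $t\mu=\mathrm{KL}(v\|w)+\log\Lambda'>0$. Choose $\delta\in(0,1)$ with $(1-\delta)^2\Lambda'\ge1$, and $B$ with $\PP(\|Z_i\|\le B)\ge1-\delta$.

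Let $R=bS^{-1/4}$ with $b\le1$. If $\|x_i\|\le R$ and $\|Z_i\|\le B$, the constraints on the batch sizes give
\[
\zeta\le C\sqrt{N_i}\,\big(R^2+B^2n_i^{-2/3}\big)\le C\big(b^2+B^2n_0^{-1/6}\big).
\]
By Lemma \ref{lem:rule}(a), we can fix $b$ small and $n_0$ large so that in this situation
\begin{align}\label{eq:minor}
\PP(G=j\mid\cF_i,Z_i)\ge(1-\delta)w_j\qquad(j\le J).
\end{align}

The claim is trivial for $k=0$, so fix $k\ge1$. Let $T=1+\lceil(\log S)/(12\mu)\rceil$, and consider the window of iterations $\max\{k-T,0\}\le i<k$. Call an iteration in the window \emph{modified} if $\|x_i\|\le R$. Define a new law $\widetilde\PP$ as follows. In a modified iteration, draw $G$ from $v$, and independently draw $Z_i$ from the normal law conditioned on $\|Z_i\|\le B$. Draw the other data of that iteration from their original conditional law given $\cF_i$, $G$ and $Z_i$. All other iterations are unchanged.

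By \eqref{eq:minor}, the likelihood ratio of a modified iteration is at most $v_G/((1-\delta)^2w_G)\le\beta_G^t$. The chain rule gives
\begin{align}\label{eq:KL}
\mathrm{KL}(\widetilde\PP\|\PP)\le t\mu T=\frac t{12}\log S+O(1).
\end{align}

\emph{Step 2: growth under the new law.} In a modified iteration,
\[
\log\|x_{i+1}\|-\log\|x_i\|=\log\beta_G+\log\|e+\kappa Z_i\|,
\]
where the unit vector $e$ and the scalar $\kappa$ are determined by $\cF_i$ and $G$. The function $\log\|\cdot\|$ is subharmonic for $d\ge2$, and the law of $Z_i$ is rotation invariant. So the last term has nonnegative conditional mean, and the increment has conditional mean at least $\mu$.

Given $\cF_i$ and $G$, the variance of the last term is bounded uniformly in $\kappa$. Indeed, for $|\kappa|\le1/(2B)$ the term is bounded. Otherwise it equals $\log|\kappa|+\log\|e/\kappa+Z_i\|$, where $\|e/\kappa\|\le2B$ and $Z_i$ has bounded support and bounded density. Center this term given $(\cF_i,G)$ and add $\log\beta_G-\mu$. This shows that the increment is at least $\mu+\Delta_i$, where $\Delta_i$ is a martingale difference with bounded variance. Set $\Delta_i=0$ in the other iterations.

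Let $\ell=T^{2/3}$. With $\widetilde\PP$-probability $1-o(1)$, uniformly in $k$ and in the batch sizes, the following three events hold.
\begin{itemize}
\item Every unmodified iteration in the window has $\|x_{i+1}\|\ge e^{-\ell}\|x_i\|$. This follows from \eqref{eq:angle} and a union bound.
\item If the first iteration of the window is modified, it has $\|x_{i+1}\|\ge e^{-\ell}S^{-1/3}$. This holds because $a_i\ge\alpha_J$, and $Z_i$ is independent of $a_i$ and has bounded density.
\item All partial sums of the $\Delta_i$ are at most $\ell$ in absolute value, by Doob's inequality.
\end{itemize}
Suppose the window contains an unmodified iteration, as it must if $k\le T$, since $\|x_0\|>R$. Starting from the last such iteration gives $\|x_k\|\ge Re^{-3\ell}$. Otherwise all $T$ iterations are modified, and
\[
\|x_k\|\ge S^{-1/3}e^{\mu(T-1)-3\ell}\ge Re^{-3\ell}.
\]
So the event $\mathcal A=\{\|x_k\|\ge Re^{-3\ell}\}$ has $\widetilde\PP(\mathcal A)=1-o(1)$.

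\emph{Step 3: return to the original law.} The data processing inequality gives
\[
\widetilde\PP(\mathcal A)\log\frac1{\PP(\mathcal A)}\le\mathrm{KL}(\widetilde\PP\|\PP)+\log2 .
\]
By \eqref{eq:KL}, $\PP(\mathcal A)\ge S^{-t/12-o(1)}$. Hence $\E\|x_k\|^2\ge S^{-1/2-t/12-o(1)}\ge S^{-\gamma-\eta}$ for large $S$.

Finally, suppose that $\bar s=2$, and take any $\lambda\in[m,M]$ with all $\beta_j\ne0$. If $\|x_{k-1}\|\ge S^{-1/3}$, use \eqref{eq:angle}. Otherwise use \eqref{eq:minor} with $J=0$ and $\delta=1/2$, together with the bounded density of $Z_{k-1}$. In both cases $\|x_k\|\ge cS^{-1/3}$ with conditional probability at least $c$. Thus $\E\|x_k\|^2\ge cS^{-2/3}$. \qed

\subsection{Proof of Theorem \ref{thm:best}}\label{app:best}

Write $q=l_2$. Put $\chi_t(\lambda)=(\Lambda_\lambda(t)-1)/t$ for $t>0$, and $\chi_0(\lambda)=\E\log|1-A\lambda|$. As $\lambda$ ranges over $[qM,M]$, the product $\alpha_j\lambda$ ranges over $[uq^{j+1},uq^j]$. These intervals tile $(0,u]$. A change of variables and summation by parts give, for $t\ge0$,
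\begin{align}\label{eq:avg}
\int_{qM}^M\chi_t(\lambda)\frac{d\lambda}{\lambda}=\sum_{j\ge0}w_j\big[I_t(uq^j)-I_t(uq^{j+1})\big]=\sum_{j\ge0}(w_j-w_{j+1})\big[I_t(u)-I_t(uq^{j+1})\big].
\end{align}
The interchanges are valid because the integrands in \eqref{eq:I} are absolutely integrable.

Suppose that $I_t(u)\ge0$. Since $I_t$ first decreases from zero and then increases, $I_t(v)<I_t(u)$ for all $0<v<u$. The differences $w_j-w_{j+1}$ are nonnegative and sum to $w_0>0$. Hence \eqref{eq:avg} is positive, and
\begin{align}\label{eq:bad}
I_t(u)\ge0\quad\Longrightarrow\quad\chi_t(\lambda)>0\ \text{ for some }\lambda\in[qM,M].
\end{align}

\emph{Part (i).} There is nothing to prove if $s_*(u)=2$. Otherwise every $t>s_*(u)$ has $I_t(u)>0$, and \eqref{eq:bad} gives $s([m,M])\le t$.

\emph{Part (ii).} Here $I_t(u)<0$, so $I_t(v)<0$ for all $v\in(0,u]$. The function $\psi(v)=(|1-v|^t-1)/(tv)$ extends continuously to $[0,u]$, with $\psi(0)=-1$. By compactness, there is $c>0$ such that
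\[
\int_0^1\psi(vy)\,dy=\frac{I_t(v)}v\le-c\qquad(0<v\le u).
\]
As $q\uparrow1$, the Riemann sums $(1-q)\sum_jq^j\psi(vq^j)$ converge to this integral uniformly in $v$. Fix $q$ so that they are at most $-c/2$. For all small $p>0$ we then have $\sum_j(1-p)^jq^j\psi(vq^j)<0$ for every $v\in(0,u]$.

Take the rule with $l_2=q$, no screening, one look and margin $\tau=\Phi^{-1}(p)$. It has $w_j=p(1-p)^j$. For $\lambda\in(0,M]$ and $v=\tilde a\lambda$,
\[
\chi_t(\lambda)=pv\sum_j(1-p)^jq^j\psi(vq^j)<0 .
\]
Therefore $s([m,M])\ge t$ for all $m\in(0,M)$.

\emph{Part (iii).} Since $I_0(u)\ge0$, \eqref{eq:bad} gives $\lambda\in[qM,M]$ with $\chi_0(\lambda)>0$. In particular no $\alpha_j\lambda$ equals $1$, so the numbers $\log|1-\alpha_j\lambda|$ are bounded. With exact gradients,
\[
\log\|x_{k+1}\|-\log\|x_k\|=\log|1-a_k\lambda| .
\]
By Lemma \ref{lem:rule}(a), this increment has conditional mean $\chi_0(\lambda)+O(\|x_k\|^2/\ef)$. Apply the strong law for bounded martingale differences. Almost surely on the event $\{x_k\to0\}$, it gives $k^{-1}\log\|x_k\|\to\chi_0(\lambda)>0$, which is incompatible with $x_k\to0$. The event therefore has probability zero. \qed

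\end{document}
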